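# A short proof of the possibilistic law of large numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

When epistemic uncertainty is modelled with possibility functions, the law of large numbers (LLN) takes an unusual form: the possibility function of an average of independent, identically described variables tends point-wise to the indicator of the convex hull of the modes. Hieu, Houssineau, Chada and Delande proved this for continuous possibility functions on $\mathbb{R}^d$ that vanish at infinity and are twice continuously differentiable near their modes. We prove their theorem in two short steps: i) inside the hull, a suitable list of modes is translated by one small vector, and ii) outside the hull, the arithmetic-geometric mean inequality is applied to points on the graph of the function. The proof keeps their continuity and decay assumptions, but its only smoothness requirement is differentiability at the modes.

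## 1 INTRODUCTION

A lack of knowledge does not average out in the way that randomness does. If each of many unknown quantities could equally well be $-1$ or $1$, then no part of $[-1,1]$ can be excluded as a limit for their average. Possibility theory (Zadeh, 1978) captures this behaviour, and Hieu et al. (2025) build on it to separate epistemic from aleatoric uncertainty in Bayesian inference. Their LLN (Hieu et al., 2025, Theorem 2) justifies using the set of modes as an expected value. It is the theorem whose proof they single out as a main contribution, and it is the subject of this note. Their Bernstein-von Mises and central limit theorems are not considered here.

A proof has to overcome two obstacles. Inside the convex hull of the modes, a given point need not be an exact average of $n$ modes, and the cost of correcting the error has to vanish. Outside the hull, a single distant term can move the average, and the possibility function may decay arbitrarily slowly.

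Our objective is to show that each obstacle can be removed in a few lines. We recall the setting in Section 2 and discuss earlier work in Section 3. Section 4 states the LLN and compares the new argument with the original one. The complete proof is in Appendix A.

## 2 OVERVIEW OF POSSIBILITY THEORY

We use the terminology of Hieu et al. (2025), but none of their results.

**Possibility functions** The information about a *deterministic uncertain variable* $\boldsymbol{x}$ in $\mathbb{R}^d$, i.e., a fixed but unknown quantity, is described by a *possibility function* $f_{\boldsymbol{x}}:\mathbb{R}^d\to[0,1]$ with supremum 1. The *credibility* of the event $\boldsymbol{x}\in A$ is $\sup_{x\in A}f_{\boldsymbol{x}}(x)$.

**Expectation** The expected value of $\boldsymbol{x}$ is the set of modes,
$$\mathbb{E}^*[\boldsymbol{x}]=\{x\in\mathbb{R}^d: f_{\boldsymbol{x}}(x)=1\}.$$
We write $\mathrm{Conv}(S)$ for the set of finite convex combinations of points of $S$.

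**Independence and averages** Variables $\boldsymbol{x}_1,\dots,\boldsymbol{x}_n$ are *independently described* by $f_{\boldsymbol{x}}$ when their joint possibility function is $\prod_i f_{\boldsymbol{x}}(x_i)$. Their average $\boldsymbol{s}_n=n^{-1}\sum_i\boldsymbol{x}_i$ is then described by
$$f_{\boldsymbol{s}_n}(y)=\sup\Big\{\prod_{i=1}^n f_{\boldsymbol{x}}(x_i)\;:\;\frac1n\sum_{i=1}^n x_i=y\Big\}.\tag{1}$$
The reader may take (1) as the definition of $f_{\boldsymbol{s}_n}$.

## 3 RELATED WORK

**Outer probability measures** A possibilistic LLN appears in the preprint of Houssineau et al. (2019), and the statement we consider is that of Hieu et al. (2025). We know of no proof of the full point-wise statement outside this line of work. From Hieu et al. we retain the idea of rounding the weights of a convex combination of modes to multiples of $1/n$.

**Fuzzy arithmetic** Equation (1) is an average of fuzzy sets under the product t-norm. LLNs for t-norm averages were obtained by Fullér (1992) and Triesch (1993); see also Terán (2013). The closest precedent for our argument outside the hull is due to Bzowski and Urbański (2009, Theorem 4.2), who treat fuzzy intervals on $\mathbb{R}$. They use a convex hull to construct a majorant that is concave on a given level set, and then apply known formulas for sums of fuzzy intervals. We also convexify above a level set, but we do so in $\mathbb{R}^d$ and need neither the majorant nor the formulas. In their setting the modes already form a convex set, so the first obstacle does not arise. More generally, no LLN assuming only continuity and compact level sets can contain the point-wise statement, which is false in that generality (Appendix C).

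**Convexification** The convexifying effect of averaging is familiar from the Shapley-Folkman lemma (Starr, 1969). Treating a point and its function value as one vector is a standard device in the study of duality gaps (Aubin and Ekeland, 1976), and Dey and Xu (2026) study the role of smoothness in closing such gaps asymptotically. The last step of our proof is an elementary case of the known relation between the optimisers of a function and those of its convexification; see Hiriart-Urruty et al. (2011). No result from these works is invoked below.

## 4 ASYMPTOTIC ANALYSIS

### 4.1 Law of large numbers

We work under three assumptions:

- A.1 $f_{\boldsymbol{x}}$ is continuous on $\mathbb{R}^d$.
- A.2 $f_{\boldsymbol{x}}$ is differentiable at each point of $\mathbb{E}^*[\boldsymbol{x}]$.
- A.3 $f_{\boldsymbol{x}}(x)\to0$ as $\|x\|\to\infty$.

Hieu et al. (2025) assume A.1, A.3 and, instead of A.2, twice continuous differentiability on a neighbourhood of each mode. The following statement therefore contains their Theorem 2.

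**Theorem 1.** *Let $\boldsymbol{x},\boldsymbol{x}_1,\boldsymbol{x}_2,\dots$ be deterministic uncertain variables in $\mathbb{R}^d$, independently described by a possibility function $f_{\boldsymbol{x}}$ satisfying A.1-A.3. Then, for every $y\in\mathbb{R}^d$,*
$$\lim_{n\to\infty}f_{\boldsymbol{s}_n}(y)=\mathbf{1}_{\mathrm{Conv}(\mathbb{E}^*[\boldsymbol{x}])}(y).$$

The proof, given in Appendix A, rests on two observations. First, a point of the hull is within $O(1/n)$ of an average of $n$ modes. Translating all these modes by the error costs $o(1/n)$ per term, hence $o(1)$ in total. Second, if a product in (1) exceeds $\epsilon$, then every factor exceeds $\epsilon$ and the mean of the factors exceeds $\epsilon^{1/n}$. The former bound confines all the $x_i$ to a fixed compact set, and the latter leaves only modes in the limit.

### 4.2 Comparison with the original proof

Inside the hull, Hieu et al. (2025) rescale each mode by its own factor and estimate the resulting powers through second-order expansions. We use a common translation, which satisfies the constraint in (1) by definition, and a single first-order bound.

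Outside the hull, they introduce the distance to the hull and a family of shells of width of order $\sqrt n$. They split the admissible tuples into two classes according to these shells. One class is handled by the decay of $f_{\boldsymbol{x}}$. For the other, they project onto the hull and bound from below the number of terms in a shell. Fixing the level $\epsilon$ first makes the shells, the splitting, the projections and the counting unnecessary.

### 4.3 Uniformity and rate

The same two steps give uniform statements. These are not needed for Theorem 1 and are proved in Appendix B.

**Corollary 1.** *In the setting of Theorem 1, let $C=\mathrm{Conv}(\mathbb{E}^*[\boldsymbol{x}])$.*

*(i) The functions $f_{\boldsymbol{s}_n}$ tend to 0 uniformly on every closed set disjoint from $C$.*

*(ii) If $f_{\boldsymbol{x}}$ is also twice continuously differentiable on a neighbourhood of each mode, then $\sup_{y\in C}\big(1-f_{\boldsymbol{s}_n}(y)\big)=O(1/n)$.*

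Appendix C shows that the order $1/n$ cannot be improved in general, and that A.2 cannot simply be removed from Theorem 1.

## 5 CONCLUSION

The two halves of the possibilistic LLN have separate and elementary causes. Points of the hull become fully possible because the possibility function is flat at its modes. Points outside it become impossible because the function is continuous and its positive level sets are compact. Neither second derivatives nor estimates on the tails are needed.

---

# Supplementary Material

Throughout, we write $f=f_{\boldsymbol{x}}$, $M=\mathbb{E}^*[\boldsymbol{x}]$ and $C=\mathrm{Conv}(M)$.

## A PROOF OF THEOREM 1 (LLN)

We use one textbook fact about convexity: the convex hull of a compact subset of a Euclidean space is compact (Rockafellar, 1970, Theorem 17.2). The original proof also relies on this fact when projecting onto $C$.

*Proof.* **Step 1: if $y\in C$, then $f_{\boldsymbol{s}_n}(y)\to1$.** Write $y=\sum_{j=1}^p c_ja_j$ as a convex combination of modes $a_j$. Let $k_j=\lfloor nc_j\rfloor$ for $j<p$ and $k_p=n-\sum_{j<p}k_j$. These non-negative integers sum to $n$ and satisfy $|k_j-nc_j|\le p$, so that
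$$h_n\doteq y-\frac1n\sum_{j=1}^p k_ja_j=O(1/n).$$
The list made of $k_j$ copies of $a_j+h_n$, for $j=1,\dots,p$, has length $n$ and average $y$. Each $a_j$ maximises $f$, so A.2 gives $\nabla f(a_j)=0$ and $f(a_j+h_n)=1-o(1/n)$. Hence
$$1\ge f_{\boldsymbol{s}_n}(y)\ge\min_{1\le j\le p}f(a_j+h_n)^n=\big(1-o(1/n)\big)^n\longrightarrow1.\tag{2}$$

**Step 2: if $f_{\boldsymbol{s}_n}(y)\not\to0$, then $y\in C$.** Choose $\epsilon>0$ such that $f_{\boldsymbol{s}_n}(y)>\epsilon$ for infinitely many $n$. By A.1 and A.3, the graph of $f$ over $\{f\ge\epsilon\}$ is compact, and hence so is
$$G=\mathrm{Conv}\big\{(x,f(x)):f(x)\ge\epsilon\big\}\subset\mathbb{R}^{d+1}.$$
For each such $n$, take $x_1,\dots,x_n$ with average $y$ and $\prod_if(x_i)>\epsilon$. Since $f\le1$, every factor exceeds $\epsilon$. The definition of $G$ and the arithmetic-geometric mean inequality then give
$$(y,t_n)\doteq\frac1n\sum_{i=1}^n\big(x_i,f(x_i)\big)\in G\qquad\text{and}\qquad\epsilon^{1/n}\le t_n\le1.\tag{3}$$
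As $G$ is closed and $\epsilon^{1/n}\to1$, we obtain $(y,1)\in G$. Thus $(y,1)$ is a convex combination, with positive weights, of points $(b_j,f(b_j))$. Since $f\le1$, the last coordinate forces $f(b_j)=1$ for every $j$. Hence $y\in C$. □

## B PROOF OF COROLLARY 1 (UNIFORMITY AND RATE)

*Proof.* (i) Let $F$ be a closed set on which $f_{\boldsymbol{s}_n}$ does not tend uniformly to 0. Then there is $\epsilon>0$ and, for infinitely many $n$, a point $y_n\in F$ with $f_{\boldsymbol{s}_n}(y_n)>\epsilon$. As in (3), we have $(y_n,t_n)\in G$ with $t_n\to1$. By compactness, a subsequence converges to some $(y,1)\in G$, and $y\in F$. The end of Step 2 gives $y\in C$, so $F$ meets $C$.

(ii) The set $M$ is compact. Hence there are $r,L>0$ such that the Hessian of $f$ exists, is continuous and has operator norm at most $L$ within distance $r$ of $M$. Taylor's theorem gives
$$1-f(a+h)\le L\|h\|^2/2\qquad\text{for all }a\in M,\ \|h\|\le r.$$
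By Carathéodory's theorem (Rockafellar, 1970, Theorem 17.1), every $y\in C$ is a convex combination of $p\le d+1$ modes. With this choice in Step 1, $\|h_n\|\le K/n$, where $K=(d+1)^2\max_{a\in M}\|a\|$. We now combine the lower bound in (2) with the inequality $1-u^n\le n(1-u)$ for $u\in[0,1]$. For all $n\ge K/r$ and all $y\in C$, this yields
$$1-f_{\boldsymbol{s}_n}(y)\le\frac{LK^2}{2n}.\qquad\square$$

## C Intuition for the Smoothness Assumption

We return to the example of the introduction. For $q\ge1$, consider on $\mathbb{R}$ the possibility function
$$f(x)=\exp\big(-\rho(x)^q\big),\qquad\rho(x)=\min\{|x-1|,|x+1|\}.$$
It satisfies A.1 and A.3, with $M=\{-1,1\}$. For even $n$, using each mode $n/2$ times gives $f_{\boldsymbol{s}_n}(0)=1$.

For odd $n$, any sum of $n$ modes has absolute value at least 1. Comparing each $x_i$ with a nearest mode shows that $\sum_ix_i=0$ implies $\sum_i\rho(x_i)\ge1$. By convexity of $u\mapsto u^q$, it follows that $\sum_i\rho(x_i)^q\ge n^{1-q}$. Equality holds for $(n+1)/2$ copies of $1-1/n$ together with $(n-1)/2$ copies of $-1-1/n$. A common translation of the modes is therefore exactly optimal here, and
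$$f_{\boldsymbol{s}_n}(0)=\exp\big(-n^{1-q}\big)\qquad\text{for odd }n.$$

Three cases are instructive:

- For $q=1$, A.2 fails and $f_{\boldsymbol{s}_n}(0)$ alternates between $e^{-1}$ and 1, so there is no point-wise limit.
- For $1<q<2$, Theorem 1 applies although $f$ is not twice differentiable at its modes.
- For $q=2$, we have $1-f_{\boldsymbol{s}_n}(0)\sim1/n$ along odd $n$, which matches the rate in Corollary 1.
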